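# A Short Convergence Proof for Blahut's Rate-Distortion Algorithm With a Finite Reproducing Alphabet

Claude

*Autonomous unpublished manuscript*

*Abstract*—Csiszár proved that Blahut's algorithm, started from a strictly positive distribution, converges to an optimal distribution when the reproducing alphabet is finite and the source alphabet is finite or countable. We deduce this theorem from the elementary inequality that is ordinarily used to certify optimality. Applied to a rescaled iterate, the inequality shows that no step increases the divergence from any later iterate, which forces convergence. Applied at the limit, it shows that the limit is optimal.

## I. INTRODUCTION

Blahut [1] introduced an alternating minimization algorithm for the rate-distortion function. Csiszár [2] noted a gap in its justification and, adapting a method of Arimoto [3], proved that the iterates converge to an optimal distribution for a finite reproducing alphabet. The same iteration arises in portfolio selection and emission tomography, and its convergence has been proved again several times [4]–[7]. The simplest proof known to us is Zhao's [8], written for finite alphabets. Like [2], it estimates the distance from the optimal value by means of backward probabilities, sums these estimates, identifies a limit point as optimal, and then applies the estimate again at that point.

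In this correspondence we compare the iterates only with one another. A single substitution in the usual optimality test then gives convergence, with no need to establish any property of a limit point first. Once the limit exists, Blahut's original argument for optimality becomes valid.

The comparison with later iterates is borrowed from the theory of self-contracted sequences, which Daniilidis *et al.* [9] and Böhm and Daniilidis [10] applied to Euclidean proximal and projection methods. Our lemma is the computation behind the classical lower bound on the rate-distortion function [11], [1], written for unnormalized weights. The proof relies on no result from these references.

## II. PRELIMINARIES

The source letters $j$ form a finite or countable set and have probabilities $p_j>0$. The reproducing letters $k$ form a finite set, and the losses satisfy $0\le\rho_{jk}<\infty$. A transition matrix $Q=(Q_{k|j})$ has output distribution $q_k(Q)=\sum_jp_jQ_{k|j}$, mutual information $I(Q)$, and average loss $D(Q)$. Fix a slope $s\le0$ and put

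$$F_s=\inf_Q\,\{I(Q)-sD(Q)\}.$$

If $Q^*$ attains a finite $F_s$, then $D(Q)\le D(Q^*)$ implies $I(Q)\ge I(Q^*)$, so $(D(Q^*),I(Q^*))$ lies on the rate-distortion curve.

Write $a_{jk}=\exp(s\rho_{jk})$. For any nonnegative vector $x$, *not necessarily of sum one*, let

$$F(Q,x)=\sum_jp_j\sum_kQ_{k|j}\log\frac{Q_{k|j}}{a_{jk}x_k}.$$

Logarithms are natural, $0\cdot\infty=0$, and $u\log(u/v)$ is $0$ if $u=0$ and $+\infty$ if $u>v=0$. Thus $F(Q,q(Q))=I(Q)-sD(Q)$. Directly from the definition,

$$F(Q,x)=F(Q,y)+\sum_kq_k(Q)\log\frac{y_k}{x_k}\tag{1}$$

whenever $x$ and $y$ are positive on the support of $q(Q)$.

For a distribution $q$, define

$$Z_j(q)=\sum_ka_{jk}q_k,\qquad Q_{k|j}(q)=\frac{a_{jk}q_k}{Z_j(q)},\qquad c_k(q)=\sum_j\frac{p_ja_{jk}}{Z_j(q)},$$

$$G(q)=F(Q(q),q)=-\sum_jp_j\log Z_j(q).$$

Blahut's algorithm starts from a strictly positive distribution $q^{(1)}$ and sets $Q^{(n+1)}=Q(q^{(n)})$ and $q^{(n+1)}=q(Q^{(n+1)})$. Explicitly,

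$$q_k^{(n+1)}=c_k(q^{(n)})\,q_k^{(n)}>0.\tag{2}$$

We may assume that $\min_k\rho_{jk}=0$ for every $j$. Indeed, subtracting the row minima does not affect the iterates, and the original $F$ is the new one plus a constant in $[0,\infty]$. With this normalization $\min_kq_k\le Z_j(q)\le1$, so each $G(q^{(n)})$ is finite and nonnegative.

The only inequality we need is $\log t\le t-1$, in the form

$$u\log(u/v)\ge u-v\qquad(u,v\ge0),\tag{3}$$

with equality only for $u=v$. In particular, the divergence $I(q\|r)=\sum_kq_k\log(q_k/r_k)$ of two distributions is nonnegative and vanishes only for $q=r$.

*Lemma:* If $q$ is a distribution and $x\ge0$ satisfies $\sum_kc_k(q)x_k\le1$, then $F(Q,x)\ge G(q)$ for every $Q$.

*Proof:* Take $u=Q_{k|j}$ and $v=a_{jk}x_k/Z_j(q)$ in (3), and sum over $k$:

$$\sum_kQ_{k|j}\log\frac{Q_{k|j}}{a_{jk}x_k}\ \ge\ -\log Z_j(q)+1-\sum_k\frac{a_{jk}x_k}{Z_j(q)}.$$

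Averaging over $j$ gives $F(Q,x)\ge G(q)+1-\sum_kc_k(q)x_k$. ∎

By (1), $F(Q^{(n+1)},q^{(n)})$ exceeds $F(Q^{(n+1)},q^{(n+1)})$ by a divergence. Together with the case $x=q$ of the lemma, this gives the familiar descent property

$$G(q^{(n)})\ \ge\ F(Q^{(n+1)},q^{(n+1)})\ \ge\ G(q^{(n+1)}).\tag{4}$$

## III. THE CONVERGENCE THEOREM

*Theorem (Csiszár [2, Theorem 1]):* Let the source alphabet be finite or countable, the reproducing alphabet finite, and $q^{(1)}$ strictly positive. Then $q^{(n)}$ converges to a distribution $q^*$, and $Q^{(n)}$ converges entrywise to $Q^*=Q(q^*)$. Moreover, $q^*=q(Q^*)$ and

$$F(Q^*,q^*)=\min_{Q,q}F(Q,q)=F_s,$$

where $q$ ranges over distributions.

*Proof:* Let $m>n$ and put $x_k=q_k^{(m)}/c_k(q^{(n)})$, so that $\sum_kc_k(q^{(n)})x_k=1$. By (4), the lemma, and (1), in that order,

$$F(Q^{(m)},q^{(m)})\le G(q^{(n)})\le F(Q^{(m)},x)=F(Q^{(m)},q^{(m)})+\sum_kq_k^{(m)}\log c_k(q^{(n)}).$$

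Cancelling the finite term $F(Q^{(m)},q^{(m)})$ and using (2), we obtain

$$\sum_kq_k^{(m)}\log\frac{q_k^{(n+1)}}{q_k^{(n)}}\ge0\qquad(m>n).\tag{5}$$

Choose a convergent subsequence of the iterates, with limit $q^*$. Letting $m\to\infty$ along it in (5) gives

$$I(q^*\|q^{(n+1)})\le I(q^*\|q^{(n)})\qquad\text{for all }n.$$

These divergences tend to zero along the subsequence, hence along the whole sequence. Every limit point $r$ therefore satisfies $I(q^*\|r)=0$. Thus $q^{(n)}\to q^*$, and consequently $Q^{(n)}\to Q^*$.

A bounded positive sequence cannot grow geometrically, so for each $k$

$$c_k(q^*)\le\liminf_{n\to\infty}c_k(q^{(n)})=\liminf_{n\to\infty}\frac{q_k^{(n+1)}}{q_k^{(n)}}\le1.\tag{6}$$

The first inequality follows by passing to the limit in each finite partial sum of the nonnegative series defining $c_k$.

By (6), the lemma applies with $q=q^*$ and any distribution $x$. Hence $F(Q,x)\ge G(q^*)=F(Q^*,q^*)$ for every $Q$ and every such $x$. Also $q_k(Q^*)=c_k(q^*)q_k^*\le q_k^*$, and both sides sum to one, so $q(Q^*)=q^*$. Taking $x=q(Q)$ now shows that $Q^*$ attains $F_s$. ∎

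## IV. DISCUSSION

The lemma says that every distribution $q$ is exactly optimal for a modified problem, in which the constraint $\sum_kx_k=1$ is replaced by $\sum_kc_k(q)x_k\le1$. A later iterate does at least as well as $q^{(n)}$, but after it is rescaled to satisfy this constraint it can do no better. The cost of rescaling is therefore nonnegative. This is (5), which can also be written

$$I(q^{(m)}\|q^{(n+1)})\le I(q^{(m)}\|q^{(n)})\qquad(m>n).$$

The passage from a subsequence to the whole sequence is the same as in [2], [3], [8]. The saving lies in what precedes it. We need no backward probabilities, no summation of errors, no prior convergence of the values to $F_s$, and no continuity or semicontinuity of the objective. The existence of a minimizer and the Kuhn–Tucker conditions at it, from which [8] starts, are here conclusions.

The growth argument in (6) goes back to [1]. It is also used after convergence in the tomography literature, for example in [7]. There, a limit point is first shown to be a fixed point, and a separate divergence inequality is proved for it. Both steps are unnecessary here, because (5) comes from the optimality test itself and, being linear in $q^{(m)}$, passes to any limit point.

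The known error bound remains available. If $F_s<\infty$, the same substitution with $(Q^*,q^*)$ in place of $(Q^{(m)},q^{(m)})$ gives the estimate on which [2] and [8] rest:

$$G(q^{(n)})-F_s\le I(q^*\|q^{(n)})-I(q^*\|q^{(n+1)}).$$

Summing and using (4) yields $0\le G(q^{(n)})-F_s\le I(q^*\|q^{(1)})/n$.

For $s<0$, infinite losses may be admitted by setting $a_{jk}=0$, provided every row has a finite entry. A reproducing letter with no finite loss has probability zero after one step and can be discarded. The only further point to check is that $Z_j(q^*)>0$. Choosing $k$ with $a_{jk}=1$ gives $p_j/Z_j(q^{(n)})\le c_k(q^{(n)})$, so the growth argument yields $Z_j(q^*)\ge p_j$.

The subsequence argument does require a finite reproducing alphabet. We have not treated the separate, weaker result for countable reproducing alphabets in [2, Theorem 2].
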